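# The Number of Transition-Points in Parametric Quadratic Programming with a Diagonal Plus Low-Rank Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Berkelaar, Roos and Terlaky showed that the optimal partition of a one-parameter convex quadratic program is constant on each of finitely many intervals. We determine how many intervals there can be for $n$ nonnegative variables, $m$ equality constraints, and a Hessian that is a nonnegative diagonal matrix plus a positive semidefinite matrix of rank at most $r$. Put $d=m+r$ if the right-hand side varies, and $d=m+r+1$ if the cost vector varies. There are at most $\sum_{i\le d}\binom ni$ intervals, with no nondegeneracy assumption. For every fixed $m\ge1$ and $r\ge0$ this bound is asymptotically attained, so the worst case is $(1+o(1))\,n^d/d!$. Whenever $d=o(n)$, it is attained up to a factor $(1-o(1))^d$. The extremal examples are strictly convex. For long-only portfolio selection with a fixed number of factors, we also find the worst-case number of segments of the efficient frontier, asymptotically within a factor $e$.

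**Key words:** Parametric Programming, Optimal Partition, Transition-Points, Hyperplane Arrangements

## 1 Introduction

Let $A$ be an $m\times n$ matrix of rank $m\ge1$, and let $Q$ be symmetric and positive semidefinite. We study the convex quadratic program

$$(QP)\qquad \min\left\{c^Tx+\tfrac12x^TQx \;:\; Ax=b,\ x\ge0\right\}.$$

A vector $x$ is optimal if and only if there are $y$ and $s$ with

$$Ax=b,\qquad A^Ty+s-Qx=c,\qquad x,s\ge0,\qquad x^Ts=0. \tag{1}$$

Let $f(\lambda)$ be the optimal value when $b$ is replaced by $b+\lambda\Delta b$, and $g(\mu)$ the optimal value when $c$ is replaced by $c+\mu\Delta c$.

Berkelaar, Roos and Terlaky [2] proved that the domains of $f$ and $g$ split into finitely many *curvy-linearity intervals*, separated by *transition-points*. On each interval the optimal partition is constant and the optimal value is quadratic. Their algorithms spend one iteration on each interval. Ghaffari Hadigheh, Romanko and Terlaky [5] extended the theory to simultaneous changes of $b$ and $c$. Our aim is to replace "finitely many" by the true worst-case number.

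Without restrictions on the data this number is exponential. Murty [12] showed this for linear programming (LP), and Gärtner, Jaggi and Maria [4] for support vector machines. Mairal and Yu [6] found the exact worst case for the Lasso. For LP with fixed $m$, the worst-case order for $f$ is $n^{\lfloor m/2\rfloor}$, by McMullen [8] and Amenta and Ziegler [1]. Rörig, Witte and Ziegler [13] found the order of growth for planar sections of zonotopes, which correspond to LP with bounded variables.

To measure the structure of $Q$, we write

$$Q=D+VV^T,\qquad D\ge0 \text{ diagonal},\qquad V\in\mathbb R^{n\times r}. \tag{2}$$

Every positive semidefinite matrix has this form for some $r$. Separable problems have $r=0$. In the portfolio model of Markowitz [7], the application emphasized in [2], formula (2) describes the covariance matrix of an $r$-factor model.

Put $d=m+r$ for $f$ and $d=m+r+1$ for $g$. Under (2), the optimality conditions are governed by $n$ hyperplanes in $\mathbb R^d$. This observation is classical; Megiddo and Tamir [9] use it for separable problems with few constraints. By Buck's formula [3], the hyperplanes form at most

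$$\Phi(n,d)=\sum_{i=0}^d\binom ni$$

cells, and an upper bound on the number of intervals follows without much work. Michini and Wang [10] obtain a bound of the same kind for multiparametric LP. It is attained when the parameters range over the whole space of the arrangement.

Our main result is that *one* parameter suffices to visit almost all cells. For fixed $m$ and $r$, the largest number of intervals is $(1+o(1))\,n^d/d!$. Moreover, its ratio to $\Phi(n,d)$ is $(1-o(1))^d$, uniformly as $n/d\to\infty$. To our knowledge, neither statement was known.

The standard way to build long paths is to let one group of variables produce a sawtooth that drives the next group. We take this idea from deformed products [1] and from work on ReLU networks [11, 14]. On its own it gives about $(n/d)^d$ intervals, which is too few by a factor exponential in $d$. The new ingredient is a small set of *steering variables*, which allows each group to be reused together with any $d-1$ others.

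Section 2 illustrates the standard approach. Section 3 proves the upper bound and restates the problem in terms of arrangements. Section 4 contains the construction and Section 5 the main theorem. Section 6 treats portfolio selection.

## 2 The Layered Approach – An Example

We write $a_+=\max(a,0)$.

**Example 1** Let $(v_1,v_2,\dots)=(1,-3,4,-4,4,-4,\dots)$ and consider

$$\min\Big\{\sum_{j=1}^n\big(jx_j+\tfrac12x_j^2\big)+\tfrac12\Big(\sum_{j=1}^n v_jx_j\Big)^2 \;:\; \sum_{j=1}^n x_j=\lambda,\ x\ge0\Big\}.$$

Let $t$ be the multiplier of the equality constraint and $w=\sum_j v_jx_j$. Conditions (1) give $x_j=(t-j-v_jw)_+$, so

$$w=\sum_j v_j\,(t-j-v_jw)_+ .$$

The function $\sum_jv_j(t-j)_+$ takes the values $1,-1,1,\dots$ at $t=2,3,\dots,n+1$ and is linear in between. Hence $(t,w)=(i+\frac12,0)$ is a solution for $i=2,\dots,n$. Near this point the equation reads

$$\Big(1+\sum_{j\le i}v_j^2\Big)w=\pm2\big(t-i-\tfrac12\big).$$

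Thus $w$ changes sign inside $n-1$ different intervals. $\diamond$

One can use $w$ as the parameter of a second problem, which is then traversed $n-1$ times, and so on. With $d$ layers of $n/d$ variables this yields about $(n/d)^d$ intervals. Table 1 shows what is lost by assigning each variable to one layer.

Table 1: Asymptotic ratio of $n^d/d!$ to the layered count $(n/d)^d$

| $d$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| $d^d/d!$ (rounded) | 2 | 4.5 | 10.7 | 64.8 | 2756 |

## 3 Optimal Partitions and Hyperplane Arrangements

### 3.1 The upper bound

Let $B$ be the set of indices $j$ with $x_j>0$ in some solution of (1). Let $N$ be the set of those with $s_j>0$ in some solution, and let $T$ consist of the remaining indices. These sets are disjoint, and $(B,N,T)$ is the *optimal partition*. The solution set of (1) is convex, so it contains a *maximal complementary* solution, in which $x$ has support $B$ and $s$ has support $N$.

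We use the following result [2, Theorems 40, 42, 44 and 46].

**Theorem 1** For either perturbation, if two parameter values have the same optimal partition, then the partition is constant and the optimal value is quadratic between them. Hence the domain is a finite union of points and intervals of constant partition.

From now on an *interval* of $f$ or $g$ is a maximal nonempty open interval of constant partition. If there are $K\ge1$ intervals, the interior of the domain contains $K-1$ transition-points. Let $K_f(n,m,r)$ and $K_g(n,m,r)$ be the largest numbers of intervals of $f$ and $g$ over all data satisfying (2).

**Lemma 2** Different intervals have different sets $N$.

**Proof:** Take parameter values in two intervals with partitions $(B_1,N,T_1)$ and $(B_2,N,T_2)$, and a maximal complementary solution at each value. Both vectors $x$ vanish on $N$, and both vectors $s$ vanish outside $N$. So every proper convex combination of the two solutions satisfies (1) at the corresponding parameter value, and its vector $x$ has support $B_1\cup B_2$.

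Combinations close to the first solution belong to the first interval, whence $B_2\subseteq B_1$. By symmetry $B_1=B_2$. The partitions are therefore equal, and the intervals coincide by Theorem 1. $\square$

**Theorem 3** One has $K_f(n,m,r)\le\Phi(n,m+r)$ and $K_g(n,m,r)\le\Phi(n,m+r+1)$.

**Proof:** Let $a_j$ be the columns of $A$ and $v_j^T$ the rows of $V$. For $f$, define the affine functions

$$\ell_j(y,w)=a_j^Ty-v_j^Tw-c_j \tag{3}$$

on $\mathbb R^{m+r}$. For a solution of (1) and $w=V^Tx$ we have $\ell_j(y,w)=D_{jj}x_j-s_j$. By complementarity, $s_j>0$ exactly when $\ell_j(y,w)<0$. So every set $N$ that occurs equals $\{j:\ell_j(p)<0\}$ for some point $p$.

Choose one point for each such set. For small $\varepsilon>0$, none of the functions $\ell_j+\varepsilon$ vanishes at a chosen point, and the sets of negative functions are unchanged. The chosen points thus lie in different cells of an arrangement of at most $n$ hyperplanes. Buck's formula and Lemma 2 give the first bound.

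For $g$, use the functions $\ell_j(y,w)-\mu\Delta c_j$ of $(\mu,y,w)$ instead. $\square$

### 3.2 From arrangements to quadratic programs

We write points of $\mathbb R^d$ as $p=(t,q)$, with $t\in\mathbb R$ and $q\in\mathbb R^{d-1}$. The first unit vector is $e_1$. A *system* is a finite list of affine functions $\ell_j$ on $\mathbb R^d$. Its *potential* and its *path* are

$$F(p)=\tfrac12\|p\|^2+\tfrac12\sum_j\big(\ell_j(p)_+\big)^2,\qquad \Gamma=\{p:\nabla F(p)=\lambda e_1\text{ for some }\lambda\}.$$

A *cell* is a nonempty set obtained by prescribing a nonzero sign for each $\ell_j$. It is open and convex. We call it *visited* if it meets $\Gamma$.

On a cell $C$ the potential is quadratic with a positive definite Hessian $H$. If $C$ is visited, then $\Gamma\cap C$ is an open segment, possibly unbounded, with direction $H^{-1}e_1$. Both $\lambda$ and $t$ increase strictly in this direction. Since a point of the segment solves a nonsingular linear system, the sign pattern of a visited cell is still visited after a sufficiently small change of the $\ell_j$.

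We say that an affine function $h$ *changes sign in* $C$ if it takes both signs on $\Gamma\cap C$. For $k\ge1$ we define two numbers.

- $\alpha(n,k)$ is the largest number of visited cells of a system of at most $n$ functions on $\mathbb R^k$.
- $\beta(n,k)$ is the largest number of cells in which one fixed affine function changes sign, for a system of at most $n$ functions on $\mathbb R^{k+1}$.

Example 1, with $\ell_j=t-j-v_jw$ and $h=w$, shows that $\beta(n,1)\ge n-1$.

**Lemma 4** For $n\ge2m$ one has

$$K_f(n,m,r)\ge\alpha(n-2m,\,m+r),\qquad K_g(n,m,r)\ge\alpha(n-2m,\,m+r+1).$$

Both bounds are realized with $D=I$.

**Proof:** Take a system on $\mathbb R^{m+r}$ with $n-2m$ functions, adding copies of the constant $-1$ if there are fewer. Write $p=(y,w)$ with $y\in\mathbb R^m$, so that $t=y_1$. Append the $2m$ functions $\pm y_i$. They account for the term $\frac12\|y\|^2$, so the original potential equals

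$$F=\tfrac12\|w\|^2+\tfrac12\sum_{j=1}^n\big((\ell_j)_+\big)^2 .$$

Define $A$, $V$ and $c$ by (3), and put $Q=I+VV^T$. The appended columns give $A$ full row rank.

Put $x_j=\ell_j(p)_+$ and $s_j=(-\ell_j(p))_+$. Then $\nabla_yF=Ax$ and $\nabla_wF=w-V^Tx$. At a point of $\Gamma$ we therefore have $Ax=\lambda e_1$ and $w=V^Tx$, and

$$A^Ty+s-Qx=A^Ty-Vw-(x-s)=c.$$

So (1) holds with $b=0$, $\Delta b=e_1$ and parameter $\lambda$. Each visited cell gives an open set of parameter values on which its positive functions have indices in $B$ and its negative functions have indices in $N$. Different cells give different partitions, and hence different intervals.

For $g$, write $p=(t,y,w)$ and $\ell_j=a_j^Ty-v_j^Tw-c_j-t\Delta c_j$, and again append $\pm y_i$. On $\Gamma$ we now have $Ax=0$ and $w=V^Tx$. So (1) holds with $b=0$ and $\mu=t$, and the same conclusion follows. $\square$

## 4 Paths that Visit Almost All Cells

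### 4.1 Fixed dimension

We use $L$ thin bundles of $M$ parallel hyperplanes. Any $k$ bundles meet in a small grid. A few more functions for each grid will steer the path through all its inner cells. The number of these functions does not depend on $M$.

**Theorem 5** Let $L\ge k\ge1$, $M\ge2$ and $n\ge LM+2k\binom Lk$. Then

$$\min\{\alpha(n,k),\beta(n,k)\}\ \ge\ \binom Lk(M-1)^k .$$

**Proof:** We treat both numbers together. For $\alpha$, let $d=k$, and let $\mathcal T$ consist of the $k$-subsets of $\{1,\dots,L\}$. For $\beta$, let $d=k+1$, and add the element $L+1$ to each of these subsets. In both cases the members of $\mathcal T$ have $d$ elements.

*Step 1: the positions of the grids.* For $I=1,\dots,L+1$, let $h_I(p)$ be the value of the polynomial $X^d+p_1X^{d-1}+\dots+p_d$ at $X=2^I$.

Let $\tau=\{I_1<\dots<I_d\}\in\mathcal T$. The functions $\xi_i=h_{I_i}$ are affine coordinates on $\mathbb R^d$. Their common zero $p_\tau$ corresponds to the polynomial $\prod_i(X-2^{I_i})$, so $h_I(p_\tau)\ne0$ for $I\notin\tau$. The first coordinates $t_\tau=-\sum_i2^{I_i}$ of the points $p_\tau$ are distinct integers. By Lagrange interpolation,

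$$t-t_\tau=\sum_{i=1}^d\theta_i\xi_i,\qquad \theta_i=\prod_{l\ne i}\big(2^{I_i}-2^{I_l}\big)^{-1}\ne0 .$$

Put $S_i=\sum_{l\ge i}\theta_l\xi_l$ and $S_{d+1}=0$. Then $S_1,\dots,S_d$ are also affine coordinates, with

$$S_1=t-t_\tau,\qquad \xi_i=(S_i-S_{i+1})/\theta_i. \tag{4}$$

Consequently $E_\tau=\frac12\sum_{i=2}^dS_i^2$ has a positive definite Hessian with respect to $q$.

*Step 2: the bundles.* Let $\delta_1>\dots>\delta_{L+1}>0$ be small numbers, to be fixed in Step 4. For $I\le L$, bundle $I$ consists of the functions

$$(-1)^j(h_I-j\delta_I),\qquad j=1,\dots,M.$$

It contributes a term $G_I(h_I)$ to the potential, where $G_I''$ is the number of positive functions in the bundle. On $(j\delta_I,(j+1)\delta_I)$, for $1\le j<M$, this number is $\lceil M/2\rceil-1$ if $j$ is odd and $\lceil M/2\rceil$ if $j$ is even.

Hence on $J_I=(\delta_I,M\delta_I)$ the function $G_I$ is the sum of a quadratic with second derivative $\lceil M/2\rceil-\frac12$ and a function $Z_I$ whose derivative is a sawtooth:

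$$Z_I'(j\delta_I)=(-1)^{j+1}\delta_I/4\quad(j=1,\dots,M),\qquad Z_I'\text{ is linear in between.} \tag{5}$$

There is no bundle $L+1$. We put $Z_{L+1}=0$ and $J_{L+1}=(-\delta_{L+1},\delta_{L+1})$.

The open box $W_\tau=\{p:h_I(p)\in J_I\text{ for all }I\in\tau\}$ shrinks to $p_\tau$ as $\delta_1\to0$. Take $\delta_1$ so small that, on every $W_\tau$, we have $|t-t_\tau|<\frac14$ and $|h_I|>M\delta_1$ for all $I\notin\tau$. Then

$$\tfrac12\|p\|^2+\sum_{I\le L}G_I(h_I)=P_\tau+\sum_{I\in\tau}Z_I(h_I)\qquad\text{on }W_\tau,$$

where $P_\tau$ is a quadratic polynomial. The Hessian of $P_\tau$ does not depend on the $\delta_I$. Indeed, for a bundle $I\notin\tau$, the value of $G_I''$ on the box is determined by the sign of $h_I(p_\tau)$.

*Step 3: the steering functions.* Number the members of $\mathcal T$ as $\tau_1,\tau_2,\dots$ in order of increasing $t_\tau$. Put

$$R_0=0,\qquad R_a=C_{\tau_a}E_{\tau_a}-P_{\tau_a}\quad(a\ge1).$$

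Choose the constants $C_{\tau_1},C_{\tau_2},\dots$ successively so large that each $R_a-R_{a-1}$ has a positive definite Hessian with respect to $q$. Only Hessians enter this choice, so the constants are independent of the $\delta_I$. Completing squares in $q$ gives

$$R_a-R_{a-1}=\sum_{l=1}^{d-1}g_{al}(p)^2+\psi_a(t),$$

with affine functions $g_{al}$ and a function $\psi_a$ of $t$ alone.

For each $a$ and $l$, add to the system the two functions

$$\Lambda\big(t-t_{\tau_a}+\tfrac12\big)\pm g_{al}(p).$$

The boxes are bounded. So for large $\Lambda$, both functions are negative on $W_{\tau_b}$ when $b<a$, and both are positive there when $b\ge a$. In the first case they contribute nothing to the potential. In the second they contribute

$$\Lambda^2\big(t-t_{\tau_a}+\tfrac12\big)^2+g_{al}(p)^2 .$$

On $W_{\tau_b}$ all these contributions add up to $R_b$ plus a function of $t$. The complete system has $LM+2(d-1)\binom Lk\le n$ functions, and its potential satisfies

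$$F=C_\tau E_\tau+\sum_{i=1}^dZ_{I_i}(\xi_i)+(\text{a function of }t)\qquad\text{on }W_\tau. \tag{6}$$

*Step 4: the path inside a box.* A point of $W_\tau$ lies on $\Gamma$ exactly when the partial derivatives of $F$ with respect to $S_2,\dots,S_d$ vanish. By (4) and (6), this means

$$Z_{I_i}'(\xi_i)=\theta_i\left(C_\tau S_{i+1}+\frac{Z_{I_{i+1}}'(\xi_{i+1})}{\theta_{i+1}}\right),\qquad i=1,\dots,d-1. \tag{7}$$

The right-hand side involves only $\xi_{i+1},\dots,\xi_d$. When these lie in their intervals $J_{I_{i+1}},\dots,J_{I_d}$, its absolute value is at most $\kappa\,\delta_{I_{i+1}}$, for a constant $\kappa\ge1$ independent of $\tau$ and of the $\delta_I$. We now fix the $\delta_I$ so that $\kappa\,\delta_{I+1}<\delta_I/4$ for all $I\le L$.

Choose any $j_1,\dots,j_k\in\{1,\dots,M-1\}$. We look for a point of $\Gamma\cap W_\tau$ with

$$j_i\,\delta_{I_i}<\xi_i<(j_i+1)\,\delta_{I_i},\qquad i=1,\dots,k. \tag{8}$$

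If $d=k$, choose any $\xi_d$ satisfying (8). If $d=k+1$, choose any $\xi_d\in J_{L+1}$. Then solve (7) for $i=d-1,\dots,1$ in turn. At each stage the right-hand side lies in $(-\delta_{I_i}/4,\delta_{I_i}/4)$. By (5), the function $Z_{I_i}'$ takes every such value on the interval (8). So the point exists.

No function of the system vanishes at this point, so it lies in a cell. The signs in bundle $I$ locate $h_I$ relative to the numbers $j\delta_I$. They therefore determine whether $I\in\tau$ and, if so, the corresponding $j_i$. Different choices of $(\tau,j_1,\dots,j_k)$ thus give different visited cells. This proves the bound for $\alpha$.

If $d=k+1$, the signs of all functions of the system are independent of the choice of $\xi_d$. Since $\xi_d=h_{L+1}$ may be chosen positive or negative, $h_{L+1}$ changes sign in each of these cells. This proves the bound for $\beta$. $\square$

**Corollary 6** For fixed $k\ge1$, both $\alpha(n,k)$ and $\beta(n,k)$ are at least $\big(1-O(n^{-1/(k+1)})\big)\,n^k/k!$.

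**Proof:** Take $L=\lfloor n^{1/(k+1)}\rfloor$ and the largest $M$ allowed in Theorem 5. Then $L(M-1)=n-O(L^k)$ and $\binom Lk=(1-O(1/L))\,L^k/k!$. $\square$

### 4.2 Growing dimension

For large $k$ the steering functions become too numerous. We then connect several systems of moderate dimension in the manner of Section 2.

**Lemma 7** One has

$$\alpha(n+n',k+k')\ge\beta(n,k)\,\alpha(n',k'),\qquad \beta(n+n',k+k')\ge\beta(n,k)\,\beta(n',k').$$

**Proof:** Take a system $(\ell_j)$ on $\mathbb R^{k+1}$ with potential $F$, and an affine function $h$ that changes sign in $\beta(n,k)$ cells. Take a second system $(\ell'_j)$ on $\mathbb R^{d'}$ with potential $F'$, where $d'=k'$ or $d'=k'+1$. For $\delta>0$, consider the system

$$\ell_j(p),\qquad \delta\,\ell_j'\big(h(p)/\delta,\ z/\delta\big),\qquad (p,z)\in\mathbb R^{k+1}\times\mathbb R^{d'-1}. \tag{9}$$

Its potential is

$$F(p)+\delta^2F'\big(h(p)/\delta,\ z/\delta\big)-\tfrac12h(p)^2 .$$

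Let $h$ change sign in a cell $C$ of the first system, with Hessian $H$. There is a point $p^0\in C$ with $h(p^0)=0$ and $\nabla F(p^0)=\lambda^0e_1$. Moreover $\nabla h^TH^{-1}e_1\ne0$.

Let $(t',q')$ be a point in a cell $C'$ of the second system, with $\nabla F'(t',q')=\lambda'e_1$. The point $(p,\delta q')$ lies on the path of (9) provided that

$$h(p)=\delta t',\qquad \nabla F(p)+\delta(\lambda'-t')\nabla h=\lambda e_1$$

for some $\lambda$. For $p\in C$ the second equation reads

$$p=p^0+H^{-1}\big((\lambda-\lambda^0)e_1-\delta(\lambda'-t')\nabla h\big).$$

Since $\nabla h^TH^{-1}e_1\ne0$, the first equation then has a solution with $\lambda-\lambda^0=O(\delta)$. Hence $p=p^0+O(\delta)$, which lies in $C$ for small $\delta$. At $(p,\delta q')$ the functions (9) have the signs prescribed by $C$ and $C'$. One $\delta$ serves all of the finitely many pairs $(C,C')$, and different pairs give different cells. This proves the first inequality.

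Now suppose that $h'$ changes sign in $C'$. Apply the construction to two path points in $C'$ at which $h'$ has opposite signs. The resulting points lie in the same cell of (9), so $h'(h(p)/\delta,z/\delta)$ changes sign in that cell. This proves the second inequality. $\square$

## 5 Parametric Quadratic Programming

We can now prove the main theorem.

**Theorem 8** Let $n\ge m\ge1$ and $r\ge0$. Put either $K=K_f(n,m,r)$ and $d=m+r$, or $K=K_g(n,m,r)$ and $d=m+r+1$.

(i) Always $K\le\Phi(n,d)$.

(ii) For fixed $m$ and $r$, as $n\to\infty$,

$$K=\Big(1+O\big(n^{-1/(d+1)}\big)\Big)\frac{n^d}{d!}.$$

(iii) For every $\varepsilon\in(0,1)$ there is a number $\gamma$, depending only on $\varepsilon$, such that

$$K\ge(1-\varepsilon)^d\,\Phi(n,d)\qquad\text{whenever }n\ge\gamma d .$$

The lower bounds are attained with $Q=I+VV^T$. In particular, for $r=0$ they are attained with $Q=I$.

**Proof:** Part (i) is Theorem 3. Part (ii) follows from (i), Lemma 4 and Corollary 6.

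For (iii), let $\eta\in(0,1)$. By Stirling's formula there is a $k_0$ such that $k^k/k!\ge((1-\eta)e)^k$ for all $k\ge k_0$. Put $\nu=\lfloor n/d\rfloor-2$, so that $n-3d\le\nu d\le n-2m$. If $\gamma$ is large enough, Corollary 6 gives

$$\min\{\alpha(k\nu,k),\beta(k\nu,k)\}\ge(1-\eta)\frac{(k\nu)^k}{k!}\qquad\text{for }1\le k<2k_0. \tag{10}$$

We claim that

$$\alpha(\nu d,d)\ge(1-\eta)^{2d}\,\frac{(\nu d)^d}{d!}. \tag{11}$$

For $d<2k_0$ this follows from (10). Otherwise write $d$ as a sum of integers $k_i$ with $k_0\le k_i<2k_0$. Repeated use of Lemma 7, together with (10), gives

$$\alpha(\nu d,d)\ge\prod_i(1-\eta)\frac{(k_i\nu)^{k_i}}{k_i!}\ge(1-\eta)^{2d}(e\nu)^d .$$

Since $e^d\ge d^d/d!$, this proves (11).

Finally, $\Phi(n,d)\le\binom{n+d}{d}\le(n+d)^d/d!$. Lemma 4 and (11) therefore give

$$\frac{K}{\Phi(n,d)}\ge\left((1-\eta)^2\,\frac{n-3d}{n+d}\right)^d .$$

Taking $\eta$ small and then $\gamma$ large completes the proof. $\square$

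The value function in these examples is finite on the whole real line, so the origin of the parameter can be moved to the left of all transition-points. Theorem 8 therefore also gives the worst-case number of steps of any method that treats the intervals one at a time, as Algorithms 3 and 4 of [2] do.

**Remark 1** A change of partition need not change the formula for $f$. The problem

$$\min\{\tfrac12(x_1^2+x_2^2):x_1-x_2=\lambda,\ x\ge0\}$$

has $f(\lambda)=\lambda^2/2$, although its partition changes at $\lambda=0$. So the second-derivative criterion in [2, Theorem 55] does not hold in general, and we have not used it.

The lower bounds of Theorem 8 nevertheless hold for the number of *different quadratic pieces*. In Lemma 4, consider a visited cell whose positive functions have index set $P$. On the corresponding parameter values, $f$ agrees with

$$f_P(\lambda,c)=\max_p\Big\{\lambda t-\tfrac12\|p\|^2-\tfrac12\sum_{j\in P}\ell_j(p)^2\Big\}.$$

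This is a polynomial in $(\lambda,c)$. It does not involve $c_j$ for $j\notin P$. For $j\in P$, its derivative with respect to $c_j$ is $x_j>0$ at the points in question. Different sets $P$ therefore give different polynomials. After a small generic change of $c$, all these cells are still visited, and their polynomials are pairwise different as functions of $\lambda$. The same argument applies to $g$. ∎

## 6 The Efficient Frontier of a Factor Model

Let $\rho$ be a vector of expected returns and $\mathbf 1$ the all-ones vector. The long-only mean–variance problem is

$$\min\left\{\tfrac12x^T(D+VV^T)x-\mu\,\rho^Tx \;:\; \mathbf 1^Tx=1,\ x\ge0\right\},\qquad \mu>0. \tag{12}$$

Its intervals are the segments of the efficient frontier, separated by the corner portfolios. The data are now restricted, so the lower bounds of Theorem 8 do not apply directly.

**Theorem 9** Fix $r\ge1$. Let $K^*(n,r)$ be the largest number of intervals of (12) in $\mu>0$, over all $\rho$, all $V\in\mathbb R^{n\times r}$ and all positive diagonal $D$. Then, as $n\to\infty$,

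$$(1-o(1))\Big(\frac r{r+1}\Big)^r\frac{n^{r+1}}{(r+1)!}\ \le\ K^*(n,r)\ \le\ \Phi(n,r+1).$$

The asymptotic ratio of the two bounds is $(1+1/r)^r<e$.

**Proof:** As in Theorem 3, the set $N$ equals $\{j: y+\mu\rho_j-v_j^Tw<0\}$. After division by $\mu>0$, it is determined by the point $(y,w)/\mu\in\mathbb R^{r+1}$. This gives the upper bound.

For the lower bound, put $n_1=\lfloor n/(r+1)\rfloor$. In (9), take as the first system that of Example 1, with $n_1$ functions and with its second coordinate as $h$. As the second, take a system of $n-n_1$ functions on $\mathbb R^r$ that visits $\alpha(n-n_1,r)$ cells. The combined system on $\mathbb R^{r+1}$ visits at least

$$(n_1-1)\,\alpha(n-n_1,r)\ \ge\ (1-o(1))\Big(\frac r{r+1}\Big)^r\frac{n^{r+1}}{(r+1)!}$$

cells in which $\ell_1>0$.

The coefficient of $t$ is $1$ in the first $n_1$ functions and $0$ in the others. Add a small positive multiple of $t$ to the latter, so that all these sign patterns are still visited. Writing points as $(t,w)$ with $w\in\mathbb R^r$, we now have

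$$\ell_j=\omega_j\,(t+\rho_j-v_j^Tw),\qquad\omega_j>0 .$$

This defines $\rho$ and $V$. Put $D_{jj}=\omega_j^{-2}$ and $z_j=\omega_j(\ell_j)_+$. On the path $w=V^Tz$, and hence

$$(Qz)_j-\rho_j-t=(-\ell_j)_+/\omega_j .$$

In the cells counted above $z_1>0$, so $\mu=1/\mathbf 1^Tz$ is defined and positive. Then $x=\mu z$, $y=\mu t$ and $s_j=\mu(-\ell_j)_+/\omega_j$ satisfy the optimality conditions of (12).

The value $\mu$ is not constant on the path segment in such a cell. If it were, then $x$ would be constant, because $Q$ is positive definite. Then $z$ and $w$ would be constant, and so would $t$, because $z_1>0$. But $t$ increases along the segment.

Each cell therefore gives an open set of values $\mu$ on which the partition is prescribed by its signs. Different cells give different intervals. $\square$

## 7 Summary and Conclusions

The theorem of Berkelaar, Roos and Terlaky gives finitely many intervals of constant optimal partition. For Hessians of the form $D+VV^T$, their number is at most the maximum number of cells of an arrangement of $n$ hyperplanes in dimension $d$. Here $d=m+r$ for changes of $b$, and $d=m+r+1$ for changes of $c$. We have shown that this bound is asymptotically exact for every fixed $m\ge1$ and $r\ge0$, and exact up to a factor $(1-o(1))^d$ for $d=o(n)$.

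The constructions use a positive diagonal part, so they give no lower bound for LP. They also use widely separated scales and say nothing about typical data. We have not determined the worst case when $d$ is proportional to $n$, nor the exact leading constant in Theorem 9.
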